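\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\M}{\mathcal{M}_1}
\newcommand{\Pb}{\overleftarrow{P}}
\newcommand{\Qf}{\overrightarrow{Q}}
\newcommand{\Cone}{\mathcal{Q}^{\mathbf{C1}}}
\newcommand{\Ctwo}{\mathcal{Q}^{\mathbf{C2}}}
\newcommand{\KL}{\mathbb{D}}

\begin{document}

\title{Causal Channels with Compact Output and Feller Feedback: A Short Proof of Weak Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the weak compactness theorem on which Charalambous and Stavrou base their analysis of directed information. Two causal channels are coupled over a finite horizon. If one is fixed and has weakly continuous kernels, while the other varies and emits letters from compact metric alphabets, then the joint laws form a weakly compact set. The proof builds the limiting channel one letter at a time, and needs neither tightness nor a separate closedness argument. The printed statement omits a passage to a subsequence and contains one false compactness claim; both points are corrected, with counterexamples. Lower semicontinuity of directed information in the forward channel, and existence of optimal distributions, are deduced under compactness and continuity hypotheses.
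\end{abstract}

\section{Introduction}
Let $X^n=(X_0,\ldots,X_n)$ and $Y^n=(Y_0,\ldots,Y_n)$ take values in $\X_{0,n}=\times_{i=0}^n\X_i$ and $\Y_{0,n}=\times_{i=0}^n\Y_i$. The directed information from the first sequence to the second is \cite{marko,massey}
\begin{equation}\label{di}
I(X^n\to Y^n)=\sum_{i=0}^n I(X^i;Y_i|Y^{i-1}).
\end{equation}
It is a functional $\mathbb{I}(\Pb,\Qf)$ of a feedback channel $\Pb$, which generates the $X_i$, and a forward channel $\Qf$, which generates the $Y_i$. Two extremum problems motivate its study.

\noindent{\bf Feedback Capacity.} Here $\Qf$ is given, and $\mathbb{I}$ is maximized over $\Pb$ under a power constraint.

\noindent{\bf Non-Anticipative Rate Distortion.} Here a source is given, and $\mathbb{I}$ is minimized over $\Qf$ under a fidelity constraint.

In both problems one must extract from a sequence of causal channels a limit which is again causal. The central theorem of Charalambous and Stavrou \cite[Thm.~2]{cs12} serves this purpose, and their lower semicontinuity and existence theorems rest on it. They describe its proof as lengthy and base it on Prohorov's theorem; the argument is developed in \cite[Thm.~III.5]{cs16}.

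The closest earlier work is in stochastic control. If $X_i$ is read as a state and $Y_i$ as an action, compactness of the joint laws is a case of the theorem of Sch\"al \cite{schal} and Balder \cite{balder89} on strategic measures; see also Yushkevich \cite{yush}. The usual route to such results has three parts. One proves relative compactness, characterizes the admissible laws by integral identities, and shows that the identities survive weak limits. It is followed for team problems in \cite{ys}, and for causal couplings with fixed marginals in \cite[Prop.~3.2]{jl}; see also \cite{lassalle}. None of these results is used below.

This paper considers three questions.
\begin{itemize}
\item[1.] Can the limit be constructed directly, without tightness estimates and without characterizing the admissible laws?
\item[2.] In what exact form is \cite[Thm.~2]{cs12} true?
\item[3.] What does that form give for directed information and the two extremum problems?
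\end{itemize}
The first question is answered by a lemma on appending one letter to a convergent sequence of laws. Its two halves, applied alternately, produce the kernels of the limit, which is therefore causal by construction. The same lemma gives the other assertions of the theorem. Its ingredients are classical, and the contribution claimed is the resulting proof, not the compactness of strategic measures itself.

Section~\ref{s:channels} fixes the notation and lists the four textbook facts used in the main proof. Section~\ref{s:main} contains that proof and treats lower semicontinuity. Section~\ref{s:ext} treats the extremum problems. The convexity and continuity theorems \cite[Thms.~1, 4]{cs12} do not rest on the compactness theorem and are not considered.

\section{Causal Channels and Their Joint Laws}\label{s:channels}
The horizon $n$ is finite and fixed. All spaces are nonempty, separable and metrizable, and carry their Borel $\sigma$-algebras. An empty product of spaces is a single point. The set $\M(H)$ of probability measures on $H$ has the weak topology, with convergence written $\Rightarrow$.

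For $\rho\in\M(H)$ and a stochastic kernel $k(dz|h)$ from $H$ to $Z$, put $(\rho\otimes k)(dh,dz)=\rho(dh)k(dz|h)$. The kernel is \emph{Feller} if $h\mapsto\int g(z)k(dz|h)$ is continuous for every bounded continuous $g$ on $Z$.

\noindent{\bf Feedback Channel.} This is a sequence $\Pb$ of kernels $p_i(dx_i|x^{i-1},y^{i-1})$, $0\le i\le n$. Their product is written $\Pb(dx^n|y^{n-1})$, and the set of feedback channels is $\Cone$. Condition {\bf CA} says that every $p_i$ is Feller.

\noindent{\bf Forward Channel.} This is a sequence $\Qf$ of kernels $q_i(dy_i|y^{i-1},x^i)$, $0\le i\le n$. Their product is written $\Qf(dy^n|x^n)$, and the set of forward channels is $\Ctwo$. Condition {\bf CB} says that every $q_i$ is Feller.

The superscripts refer to the consistency conditions of \cite{cs12}: the $\X_{0,i}$-marginal of $\Pb(\cdot|y^{n-1})$ depends only on $y^{i-1}$, and the $\Y_{0,i}$-marginal of $\Qf(\cdot|x^n)$ only on $x^i$. Products of kernels satisfy them automatically. In \cite{cs12} a consistent family is factored into kernels before the joint law is formed, and what follows applies to any choice of factors.

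\noindent{\bf Induced Measures.} The joint law is
\[
\Pb\otimes\Qf=p_0\otimes q_0\otimes\cdots\otimes p_n\otimes q_n .
\]
For $\nu\in\M(\Y_{0,n})$ and $\mu\in\M(\X_{0,n})$ put
\begin{align*}
\Pb\otimes\nu&=\nu\otimes p_0\otimes\cdots\otimes p_n,\\
\mu\otimes\Qf&=\mu\otimes q_0\otimes\cdots\otimes q_n,
\end{align*}
where each kernel ignores the coordinates that are not among its arguments. All three are regarded as measures on $\X_{0,n}\times\Y_{0,n}$. When $\mu$ and $\nu$ are the marginals of the joint law, write $\overrightarrow{\Pi}=\Pb\otimes\nu$ and $\overleftarrow{\Pi}=\mu\otimes\Qf$.

If $\nu$ is a product of kernels $\nu_i(dy_i|y^{i-1})$, then
\begin{equation}\label{fubini}
\Pb\otimes\nu=p_0\otimes\nu_0\otimes\cdots\otimes p_n\otimes\nu_n .
\end{equation}
Indeed, for $j\le i$ the kernel $\nu_i$ ignores $x_j$ and $p_j$ ignores $y_i$, so Fubini's theorem lets them be interchanged. The symmetric identity holds for $\mu\otimes\Qf$.

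\noindent{\bf Standard Facts.} The main proof uses only the following; see \cite[Ch.~7]{bs} and \cite[Thm.~11.3.3]{dudley}.
\begin{itemize}
\item[F1)] A separable metrizable space $H$ is a dense topological subspace of some compact metric space $\bar H$.
\item[F2)] $\M(H)$ is separable and metrizable. For any compatible metric on $H$, weak convergence can be tested on bounded Lipschitz functions.
\item[F3)] If $H$ is compact, so is $\M(H)$.
\item[F4)] A probability measure on a product of two Polish spaces equals $\rho\otimes k$, where $\rho$ is its first marginal and $k$ is a kernel.
\end{itemize}

\section{Compactness and Properties of Directed Information}\label{s:main}

\subsection{Directed Information as a Divergence}
This subsection is needed only for the applications, in which the alphabets are Polish. On Polish spaces, relative entropy $\KL(\cdot\|\cdot)$ is jointly weakly lower semicontinuous \cite[Lemma~1.4.3]{de} and obeys the chain rule \cite[Thm.~C.3.1]{de}
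\begin{multline*}
\KL(\rho\otimes k\|\rho'\otimes k')\\
=\KL(\rho\|\rho')+\int\KL\big(k(\cdot|h)\|k'(\cdot|h)\big)\rho(dh).
\end{multline*}
Factor the output law $\nu$ by F4, and apply the chain rule repeatedly to the joint law and (\ref{fubini}). Each $p_i$ contributes zero, and each pair $(q_i,\nu_i)$ contributes $I(X^i;Y_i|Y^{i-1})$. This and the symmetric computation give the known identities (cf.\ \cite{cs12})
\begin{align}
\mathbb{I}(\Pb,\Qf)&=\KL(\Pb\otimes\Qf\,\|\,\overrightarrow{\Pi}),\label{fwd}\\
\sum_{i=1}^n I(Y^{i-1};X_i|X^{i-1})&=\KL(\Pb\otimes\Qf\,\|\,\overleftarrow{\Pi}).\label{rev}
\end{align}

\subsection{Weak Compactness}
The next theorem is \cite[Thm.~2]{cs12}, with the same labels and with the corrections explained in Remark~\ref{r:reading}. The noncompact alphabets may be Polish, as in \cite{cs12}, but completeness is not required. A superscript $\alpha$ or $0$ on a channel is passed on to the measures it induces.

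\begin{theorem}\label{t:main}
{\bf Part A.} Let $\Y_{0,n}$ be compact, and let $\Pb\in\Cone$ satisfy {\bf CA}.
\begin{itemize}
\item[A1)] Every sequence $\{\Qf^\alpha\}_{\alpha\ge1}$ in $\Ctwo$ has a subsequence along which
\begin{equation}\label{conv}
\Pb\otimes\Qf^\alpha\Rightarrow\Pb\otimes\Qf^0
\end{equation}
for some $\Qf^0\in\Ctwo$.
\item[A2)] Whenever (\ref{conv}) holds, $\mu^\alpha\Rightarrow\mu^0$ and $\nu^\alpha\Rightarrow\nu^0$.
\item[A3)] The set $\{\Pb\otimes\Qf:\Qf\in\Ctwo\}$ is weakly compact; that is, $\Ctwo$ is compact in the topology of joint laws. The sets of measures
\begin{gather*}
\{\Pb(\cdot|y^{n-1}):y^{n-1}\in\Y_{0,n-1}\},\\
\{\Qf(\cdot|x^n):\Qf\in\Ctwo,\ x^n\in\X_{0,n}\}
\end{gather*}
are also weakly compact.
\item[A4)] Whenever (\ref{conv}) holds, $\overrightarrow{\Pi}^\alpha\Rightarrow\overrightarrow{\Pi}^0$.
\end{itemize}
{\bf Part B.} Let $\X_{0,n}$ be compact, and let $\Qf\in\Ctwo$ satisfy {\bf CB}. Then the same statements hold with the roles of the two channels exchanged and with $\overleftarrow{\Pi}$ in place of $\overrightarrow{\Pi}$.
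\end{theorem}

The proof rests on one lemma.

\begin{lemma}[Appending a letter]\label{l:step}
Let $\rho^\alpha\Rightarrow\rho$ in $\M(H)$.
\begin{itemize}
\item[(a)] If $k$ is a Feller kernel from $H$ to $Z$, then $\rho^\alpha\otimes k\Rightarrow\rho\otimes k$.
\item[(b)] If $Z$ is compact and $k^\alpha$ are arbitrary kernels from $H$ to $Z$, then $\rho^\alpha\otimes k^\alpha\Rightarrow\rho\otimes k^0$ along a subsequence, for some kernel $k^0$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Give $H$ the metric $r$ of the space $\bar H$ in F1, and give $H\times Z$ the sum metric. By F2 it suffices to test against a bounded $L$-Lipschitz function $f$ on $H\times Z$.

(a) Put $F(h)=\int f(h,z)k(dz|h)$. Then
\begin{multline*}
|F(h')-F(h)|\le L\,r(h',h)\\
+\Big|\int f(h,z)k(dz|h')-\int f(h,z)k(dz|h)\Big|,
\end{multline*}
which tends to $0$ as $h'\to h$. So $F$ is bounded and continuous, and $\int F\,d\rho^\alpha\to\int F\,d\rho$.

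(b) Push $\rho^\alpha\otimes k^\alpha$ forward to the compact space $\bar H\times Z$. By F3 a subsequence converges there. The first marginal of the limit is the image $\bar\rho$ of $\rho$ in $\bar H$, since $\rho^\alpha\Rightarrow\rho$. By F4 the limit is $\bar\rho\otimes\bar k$ for some kernel $\bar k$. Let $k^0$ be the restriction of $\bar k$ to $h\in H$. Being Lipschitz, $f$ has a continuous extension $\bar f$ to $\bar H\times Z$. Hence, along the subsequence,
\[
\int f\,d(\rho^\alpha\otimes k^\alpha)\to\int\bar f\,d(\bar\rho\otimes\bar k)=\int f\,d(\rho\otimes k^0),
\]
where the equality holds because $\bar\rho$ is the image of $\rho$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{t:main}]
A1) Write
\[
\rho_i^\alpha=p_0\otimes q_0^\alpha\otimes\cdots\otimes p_{i-1}\otimes q_{i-1}^\alpha ,
\]
with $\rho_0^\alpha$ the unit mass on a point. Suppose that $q_0^0,\ldots,q_{i-1}^0$ and a subsequence have been chosen so that $\rho_i^\alpha\Rightarrow\rho_i^0$; for $i=0$ this is trivial. By (a), $\rho_i^\alpha\otimes p_i\Rightarrow\rho_i^0\otimes p_i$. By (b), there are a kernel $q_i^0(dy_i|y^{i-1},x^i)$ and a further subsequence with
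\[
\rho_{i+1}^\alpha=\rho_i^\alpha\otimes p_i\otimes q_i^\alpha\Rightarrow\rho_i^0\otimes p_i\otimes q_i^0=\rho_{i+1}^0 .
\]
For $i=n$ this is (\ref{conv}), with $\Qf^0=(q_0^0,\ldots,q_n^0)$.

A2) Taking a marginal is weakly continuous.

A4) Applying (a) to $p_0,\ldots,p_n$ in turn shows that $\nu\mapsto\Pb\otimes\nu$ is continuous on $\M(\Y_{0,n})$. Now use A2).

A3) The first set is sequentially compact by A1), hence compact by F2. The measure $\Pb(\cdot|y^{n-1})$ is a marginal of $\Pb\otimes\delta_{y^n}$, so by the proof of A4) the second set is a continuous image of the compact space $\Y_{0,n}$. The third set is all of $\M(\Y_{0,n})$ by F4, and is compact by F3.

For Part B, run the same induction, applying (b) to $p_i^\alpha$ and then (a) to $q_i$. The map $\mu\mapsto\mu\otimes\Qf$ is continuous by (a), and the remaining assertions follow as above.
\end{IEEEproof}

\begin{remark}[Relation to the printed statement]\label{r:reading}
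Two corrections and one clarification have been made.

1) The printed A1) does not mention a subsequence. One is necessary, since the sequence may alternate between two channels with different joint laws.

2) The printed A3) says that $\Cone$ is compact under the hypotheses of Part A. For the set of all feedback channels this is false. If $n=0$ and $\X_0=\mathbb{R}$, then {\bf CA} is vacuous and $\Cone=\M(\mathbb{R})$. The claim is true for the family of measures $\Pb(\cdot|y^{n-1})$ of the given channel, as in A3). Under the hypotheses of Part B it is true for all of $\Cone$, and the symmetric correction then applies to $\Ctwo$.

3) No topology on the sets of channels is specified in \cite{cs12}. The one used here is that of the convergence in A1). Weak convergence for each fixed $x^n$ would make the theorem false, because the Borel maps $[0,1]\to\M(\{0,1\})$ are a proper dense subset of the Hausdorff space $\M(\{0,1\})^{[0,1]}$.
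\end{remark}

\begin{remark}[Sources, and what has been removed]
The continuity of $F$ in (a) is classical \cite[Prop.~7.30]{bs}. Relative compactness criteria of the kind in (b) appear in \cite{schal,balder01}, and passing to $\bar H$ is a standard device \cite[Ch.~II]{partha}. The saving comes from extracting a subsequence and disintegrating at each letter. The law of the past is then already known to converge, so no mass can escape, and causality never has to be recovered afterwards.

Tightness is not implicit in the argument, for it can fail under the hypotheses of Theorem~\ref{t:main}. By Preiss \cite{preiss}, some compact set $K\subset\M(\mathbb{Q})$ is not uniformly tight. Take $n=1$, $\Y_0=K$, $\X_1=\mathbb{Q}$ and $p_1(\cdot|x_0,y_0)=y_0$, with the other alphabets trivial. The joint laws form a compact set, although their $\X_1$-marginals include all of $K$.
\end{remark}

\subsection{Lower Semicontinuity of Directed Information}
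\begin{theorem}\label{t:lsc}
Let the alphabets be Polish, and give channels the topology of joint laws.
\begin{itemize}
\item[1)] Under the hypotheses of Part A, $\mathbb{I}(\Pb,\cdot)$ is lower semicontinuous on $\Ctwo$.
\item[2)] Under the hypotheses of Part B, the reverse directed information (\ref{rev}) is lower semicontinuous on $\Cone$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
If the joint laws converge, then by A4) both arguments of the divergence in (\ref{fwd}) converge. Joint lower semicontinuity of $\KL$ gives 1). Part B and (\ref{rev}) give 2) in the same way.
\end{IEEEproof}

\begin{remark}
Statement 1) is the first half of \cite[Thm.~3]{cs12}. The second half asserts 2) for $\mathbb{I}(\cdot,\Qf)$ itself, which is false. Take $n=1$, $\X_0=\Y_0=[-1,1]$ and $\X_1=\Y_1=\{-1,1\}$. Let $Y_0=\pm X_0$ with a fair sign and let $Y_1=X_1$, so that {\bf CB} holds.

Under $\Pb^\alpha$, let $X_0=1/\alpha$, and let $X_1$ be the sign of $Y_0$ if $|Y_0|=1/\alpha$ and an independent fair sign otherwise. Under $\Pb^0$, let $X_0=0$ and let $X_1$ be an independent fair sign. Then $\Pb^\alpha$ tends to $\Pb^0$, both in joint law and weakly for each fixed $y_0$. Yet $\mathbb{I}(\Pb^\alpha,\Qf)=0$ for all $\alpha\ge1$, while $\mathbb{I}(\Pb^0,\Qf)=\log2$.
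\end{remark}

\section{Application to the Extremum Problems}\label{s:ext}
In this section the alphabets are Polish. A source without feedback need not satisfy {\bf CA}, but it does after a change of metric. The device is an elementary form of \cite[Thm.~13.11]{kechris}, which is used for causal couplings in \cite{jl}. The backward recursion below is in the spirit of the iterated conditional laws of \cite{hk}.

\begin{lemma}\label{l:source}
Let $\Y_{0,n}$ be compact and $\mu\in\M(\X_{0,n})$. Let $d_{0,n}:\X_{0,n}\times\Y_{0,n}\to[0,\infty]$ be Borel, and continuous in $y^n$. Then, for $D\ge0$, the sets
\begin{align*}
\mathcal{S}&=\{\mu\otimes\Qf:\Qf\in\Ctwo\},\\
\mathcal{S}(D)&=\Big\{\pi\in\mathcal{S}:\int d_{0,n}\,d\pi\le D\Big\}
\end{align*}
are weakly compact.
\end{lemma}
\begin{IEEEproof}
If $\phi:S\to T$ is a Borel map of separable metric spaces, then the metric $r_S(s,s')+r_T(\phi(s),\phi(s'))$ on $S$ makes $\phi$ continuous. It identifies $S$ with the graph of $\phi$, so it is separable and has the same Borel sets. Call this \emph{refining $S$ by $\phi$}.

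Let $W_n$ be $\X_{0,n}$ refined by $x^n\mapsto d_{0,n}(x^n,\cdot)$. The target is the separable space $C(\Y_{0,n};[0,\infty])$, with the uniform metric obtained by identifying $[0,\infty]$ with $[0,1]$. The map is Borel, since distances in the target are suprema over a countable dense subset of $\Y_{0,n}$. Now $d_{0,n}$ is jointly continuous on $W_n\times\Y_{0,n}$.

Factor $\mu$ into kernels $p_i(dx_i|x^{i-1})$. For $i=n-1,\ldots,0$, let $W_i$ be $\X_{0,i}$ refined by
\[
x^i\mapsto\delta_{x^i}\otimes p_{i+1}\in\M(W_{i+1}).
\]
This is allowed because a kernel between separable metrizable spaces is a Borel map into the space of measures \cite[Prop.~7.26]{bs}.

The process of histories $X^0,X^1,\ldots,X^n$, with alphabets $W_0,\ldots,W_n$, now satisfies {\bf CA}. Since $(X^0,\ldots,X^i)$ and $X^i$ determine each other, the laws of $(X^n,Y^n)$ under forward channels driven by this process are exactly the elements of $\mathcal{S}$. By A3) and projection, $\mathcal{S}$ is compact in $\M(W_n\times\Y_{0,n})$. On that space
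\[
\pi\mapsto\int d_{0,n}\,d\pi=\sup_{m\ge1}\int\min(d_{0,n},m)\,d\pi
\]
is lower semicontinuous, so $\mathcal{S}(D)$ is compact too. Both sets remain compact in the original, coarser topology.
\end{IEEEproof}

\subsection{Existence of a Maximizer for Feedback Capacity}
For a cost $g_{0,n}:\X_{0,n}\times\Y_{0,n-1}\to[0,\infty]$, let $\mathcal{P}(\kappa)$ be the set of $\Pb\in\Cone$ with $\int g_{0,n}\,d(\Pb\otimes\Qf)\le\kappa$.

The existence claim of \cite[Thm.~5]{cs12} allows a noncompact input alphabet, and inherits the error in Remark~\ref{r:reading}, item 2). For $n=0$, $\X_0=(0,1)$, $\Y_0=\{0,1\}$ and $q_0(\{1\}|x)=x$, the unconstrained supremum $\log2$ is not attained. The following version therefore has different hypotheses: the input is compact, and the densities are given letter by letter.

\begin{theorem}\label{t:cap}
Let $\X_{0,n}$ and $\Y_{0,n}$ be compact, let $g_{0,n}$ be lower semicontinuous, and let $\mathcal{P}(\kappa)$ be nonempty. Suppose that
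\[
q_i(dy_i|y^{i-1},x^i)=\xi_i(x^i,y^i)\,\lambda_i(dy_i|y^{i-1})
\]
for kernels $\lambda_i$ and finite Borel densities $\xi_i$ whose product $\xi=\prod_{i=0}^n\xi_i$ is continuous. Then $\mathbb{I}(\cdot,\Qf)$ attains its supremum over $\mathcal{P}(\kappa)$.
\end{theorem}
\begin{IEEEproof}
Put $\lambda=\lambda_0\otimes\cdots\otimes\lambda_n$. The measures $\sigma=\Pb\otimes\lambda$, $\Pb\in\Cone$, form a compact set. This is Lemma~\ref{l:source} with source letters $(*,Y_0,\ldots,Y_n)$ and output letters $(X_0,\ldots,X_n,*)$, where $*$ is constant.

By (\ref{fubini}) the joint law is $\xi\sigma$. It and its marginal $\nu$ depend continuously on $\sigma$, so the power constraint defines a closed set of measures $\sigma$. The chain rule with $y^n$ as first coordinate, together with (\ref{fwd}), gives
\[
\int\xi\log\xi\,d\sigma=\KL(\xi\sigma\|\sigma)=\KL(\nu\|\lambda)+\mathbb{I}(\Pb,\Qf).
\]
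The left side is finite and continuous in $\sigma$, and $\KL(\nu\|\lambda)$ is lower semicontinuous. Thus $\mathbb{I}$ is an upper semicontinuous function of $\sigma$ on a nonempty compact set.
\end{IEEEproof}

\subsection{Existence of a Minimizer for Non-Anticipative Rate Distortion}
The last theorem gives the three conclusions of \cite[Thm.~6]{cs12} in the topology of joint laws. The continuity assumption made there on the kernels is not needed.

\begin{theorem}\label{t:rd}
Under the hypotheses of Lemma~\ref{l:source}:
\begin{itemize}
\item[1)] $\Ctwo$ is compact.
\item[2)] The channels with $\int d_{0,n}\,d(\mu\otimes\Qf)\le D$ form a closed subset.
\item[3)] If this subset is nonempty, $\mathbb{I}(\mu,\cdot)$ attains its infimum on it.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{l:source} gives 1) and 2). By (\ref{fwd}), the directed information of $\pi\in\mathcal{S}$ is $\KL(\pi\|\mu\times\nu)$. The product $\mu\times\nu$ is continuous in $\pi$, by Lemma~\ref{l:step}(a) for the constant kernel $\mu$. So directed information is lower semicontinuous on the compact set $\mathcal{S}(D)$, which gives 3).
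\end{IEEEproof}

\section{Conclusion}
The compactness theorem of \cite{cs12}, corrected as in Remark~\ref{r:reading}, follows from two properties of weak convergence. Convergence is preserved when a letter is appended by a fixed Feller kernel. It is preserved along a subsequence when a letter from a compact alphabet is appended by arbitrary kernels. Alternating the two constructs the limiting causal channel, and Theorems~\ref{t:lsc}--\ref{t:rd} follow under their stated hypotheses.

\end{document}
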